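# Minimax Sample Complexity of Kernel-Based Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples from a generative model are needed to find an $\epsilon$-optimal policy in a discounted Markov decision process whose transition density lies in a reproducing kernel Hilbert space. Let $H=1/(1-\gamma)$. For a Matérn kernel of smoothness $\nu$, with $d_S$ state dimensions and $d$ state-action dimensions, we prove that the minimax sample complexity is

$$\tilde\Theta\left(\Big(\frac H\epsilon\Big)^{2+\frac d\nu}+\frac{H^3}{\epsilon^2}\Big(\frac{H^2}{\epsilon}\Big)^{\frac{2d}{2\nu+d_S}}\right).$$

For the squared exponential kernel with a constant term, it is $\tilde\Theta(H^2/\epsilon^2)$. Both rates hold jointly in $H$ and $\epsilon$, up to accuracies of order $H$. The corresponding bounds of Yeh et al. (2023) grow as $H^{7+3d/\nu}$ and $H^7$. For both kernels, the natural extension of the tabular rate, an effective dimension times $H^3/\epsilon^2$, turns out to be too large by a polynomial factor.

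## 1 Introduction

Reinforcement learning in control and design often involves continuous states and actions, so a learner must generalize from the few state-action pairs it has tried. A basic measure of this difficulty is the number of simulated transitions needed to find a good policy.

For a finite Markov decision process (MDP) with discount factor $\gamma$ and horizon $H=1/(1-\gamma)$, this number is $\tilde\Theta(|\mathcal S||\mathcal A|H^3/\epsilon^2)$ (Azar et al., 2013; Li et al., 2020). The factor $H^3/\epsilon^2$ also governs linear models (Yang and Wang, 2019; Kitamura et al., 2023).

Yeh et al. (2023) treated transition densities in a reproducing kernel Hilbert space (RKHS). Their algorithm, KQLearn, has a finite sample complexity for every polynomial eigendecay. Its bound grows at least as $H^7$, and they asked whether $H^3$ is achievable. We determine the correct dependence on $H$ and $\epsilon$ for both kernels they highlight.

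### 1.1 Contributions

- **Matérn kernels.** We prove matching upper and lower bounds with two terms. One is the cost of choosing the first action at an arbitrary state. The other is the cost of acting well afterwards. At high accuracy the exponent of $H$ is $2+d/\nu$, which is below $3$ when $\nu>d$.
- **The squared exponential (SE) kernel.** We show that analyticity bounds the oscillation of the optimal value function uniformly in $\gamma$. This leads to the minimax rate $\tilde\Theta(H^2/\epsilon^2)$.
- **Eigendecay classes.** The same analysis improves the two general bounds of Yeh et al. for every $\epsilon\le H$. The resulting rates are tight for some kernel in each class.

**Table 1.** Sample complexities, up to logarithmic factors and constants depending on the kernel and the norm bound.

| Kernel | Yeh et al. (2023) | This paper | Tight for |
|---|---|---|---|
| Matérn | $H^{7+3d/\nu}\epsilon^{-2-d/\nu}$ | $(H/\epsilon)^{2+d/\nu}+H^3\epsilon^{-2}(H^2/\epsilon)^{\frac{2d}{2\nu+d_S}}$ | this kernel |
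| SE with constant term | $H^7\epsilon^{-2}$ | $H^2\epsilon^{-2}$ | this kernel |
| Polynomial eigendecay $\beta$ | $H^{\frac{7\beta-1}{\beta-1}}\epsilon^{-\frac{2\beta}{\beta-1}}$ | $H^{\frac{3\beta+1}{\beta-1}}\epsilon^{-\frac{2\beta}{\beta-1}}$ | the class |
| Exponential eigendecay | $H^7\epsilon^{-2}$ | $H^3\epsilon^{-2}$ | the class |

For example, take scalar states and actions and $\nu=3/2$. The bound $H^{11}\epsilon^{-10/3}$ becomes $H^{10/3}\epsilon^{-10/3}+H^5\epsilon^{-3}$.

The results are statistical. Our procedures solve finite optimization problems exactly, and we do not claim that they are computationally efficient. The constant in the SE bound comes from a compactness argument and is not explicit.

### 1.2 Related Work

In the tabular setting, the total variance argument is due to Azar et al. (2013), and monotone variance-reduced value iteration to Sidford et al. (2018). Jin et al. (2024) capped the change of the value function in each iteration. Chen et al. (2026) combined such a cap with a dyadic decomposition of the iterates and reached the full range of $\epsilon$.

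We use the cap and the decomposition. Like Chen et al., we bound the variance of an increment through a one-sided Bellman inequality. They obtain that inequality from optimism. Our local approximation errors are unknown, so we cannot form the required bonuses, and we obtain it by allocating samples according to accumulated variance.

For linear MDPs, Kitamura et al. (2023) use variance-weighted optimal designs. They obtain $\tilde O(d^2H^3/\epsilon^2)$ samples with $d$ features, for $\epsilon\le1/H$. Our designs also depend on estimated variances, but our rates require a linear dependence on the dimension.

Among nonparametric results with a generative model, Kayal et al. (2025) obtain $\tilde O((H^3/\epsilon)^{2+d/\nu})$ episodes for reward-free episodic learning with Matérn kernels. Maran et al. (2024) obtain the optimal dependence on $\epsilon$ for smooth MDPs, with an exponential dependence on the horizon.

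The closest work on Matérn models is Hu and Simchi-Levi (2026), who determine the minimax episodic regret at a fixed horizon. They separate the first action from later ones, approximate locally by polynomials, and average the local errors over states using the bounded transition density. These ideas also underlie our Matérn bounds. Their results do not give the optimal dependence on the horizon.

Our lower bounds use bump functions as in Scarlett et al. (2017). Bandit lower bounds do not apply directly, because the reward here is known.

**Paper structure.** Section 2 gives the setting, Section 3 the algorithm, and Section 4 the results. Section 5 presents the main steps of the analysis. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 Discounted Markov Decision Process

The state space $\mathcal S$ and action space $\mathcal A$ are compact Euclidean sets, and $\mathcal Z=\mathcal S\times\mathcal A$. The Borel reward $r:\mathcal Z\to[0,1]$ is known, and the transition law $P$ is unknown. For bounded $V$, write

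$$PV(z)=\int V(s')P(ds'|z),\qquad \operatorname{Var}_z(V)=P(V^2)(z)-(PV(z))^2,\qquad \operatorname{sp}(V)=\sup V-\inf V.$$

A policy is a map $\pi:\mathcal S\to\mathcal A$. It has discounted value $V^\pi\in[0,H]$ and Q-function $Q^\pi=r+\gamma PV^\pi$. The optimal value $V^*=\sup_\pi V^\pi$ satisfies $V^*=\sup_a(r+\gamma PV^*)$.

A policy is *$\epsilon$-optimal* if $V^\pi\ge V^*-\epsilon$ at every state. It is *$\eta$-greedy* for a function $Q$ if $Q(s,\pi(s))\ge\sup_aQ(s,a)-\eta$ for all $s$.

Policies and value functions are universally measurable. For bounded Borel $Q$, the function $\sup_aQ$ is of this kind, and $\eta$-greedy policies exist for all $\eta>0$ (Bertsekas and Shreve, 1978, Propositions 7.47 and 7.50).

### 2.2 RKHS and Kernel Ridge Regression

Let $K$ be a known continuous positive semidefinite kernel on $\mathcal Z$ with $K(z,z)\le1$. Its RKHS is $\mathcal H_K$, with norm $\|\cdot\|_K$.

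**Assumption 1.** For every $\lambda\in(0,1]$ there are a finite set $\mathcal G\subset\mathcal Z$ with $\log|\mathcal G|=O(\log(2/\lambda))$ and a Borel map $z\mapsto[z]\in\mathcal G$, fixing $\mathcal G$, such that $|f(z)-f([z])|\le\lambda\|f\|_K$ for all $f\in\mathcal H_K$.

This follows from the discretization assumption of Yeh et al., and it holds for every Hölder continuous kernel.

We run ridge regression with regularization $1$ and a rescaled kernel $\kappa$. For a finite set $U$, let $\kappa_U$ be the Gram matrix and $k_U(z)=(\kappa(x,z))_{x\in U}$. The regression weights, uncertainty and information are

$$u(z)=(I+\kappa_U)^{-1}k_U(z),\qquad \Sigma_U^2(z)=\kappa(z,z)-k_U(z)^\top u(z),\qquad \mathcal I(U)=\log\det(I+\kappa_U).$$

Completing the square gives the following identity (see also Vakili et al., 2021a), with the minimum attained at $u(z)$:

$$\Sigma_U^2(z)=\min_{u}\Big\{\Big\|\kappa(z,\cdot)-\sum_{x\in U}u_x\kappa(x,\cdot)\Big\|_\kappa^2+\|u\|_2^2\Big\}.\tag{1}$$

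For $z\notin U$, a Schur complement gives $\mathcal I(U\cup\{z\})-\mathcal I(U)=\log(1+\Sigma_U^2(z))$.

### 2.3 Problem Formulation

The learner may adaptively query any $z\in\mathcal Z$ and receive an independent sample from $P(\cdot|z)$. Its sample complexity is the number of queries.

**Assumption 2.** $P(\cdot|z)$ has a jointly Borel density $p(\cdot|z)$ with respect to a probability measure $\mu$. For a known constant $B$, we have $\|p(s'|\cdot)\|_K\le B$ for all $s'$.

The assumption of Yeh et al. is the case of uniform $\mu$ and $B=\operatorname{vol}(\mathcal S)$. The reproducing property and integration over $s'$ give

$$p\le B,\qquad B\ge1,\qquad \|PV\|_K\le B\|V\|_\infty.\tag{2}$$

## 3 Two-Resolution Kernel Q-Learning

Our algorithm, TKQ, runs value iteration in one regression model. It then performs a single policy improvement step in a second model.

**Local models.** A *local model* consists of:

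- a finite Borel partition of $\mathcal Z$ into cells;
- a finite grid $\mathcal G$, with a Borel rounding map $z\mapsto[z]\in\mathcal G$ that fixes $\mathcal G$ and maps each cell into itself;
- a kernel $\kappa$ on $\mathcal G$ that vanishes between different cells.

Functions on $\mathcal G$ are extended to $\mathcal Z$ by rounding. The *dimension* of the model is

$$D=\max\Big\{1,\ \max_{U\subset\mathcal G}\big(2\mathcal I(U)-|U|\big)\Big\}.$$

A finite function $\xi$, equal to a constant $\xi_\Delta$ on each cell $\Delta$, is a *bias* of the model if for all bounded $V$,

$$\big\|PV|_{\Delta\cap\mathcal G}\big\|_\kappa\le\xi_\Delta\|V\|_\infty,\qquad \sup_{z\in\Delta}|PV(z)-PV([z])|\le\xi_\Delta\|V\|_\infty.\tag{3}$$

The *average bias* is $\bar\xi=\sup_z\int\max_a\xi(s',a)\,P(ds'|z)$. The function $\xi$ may depend on $P$, and the algorithm does not use it.

**Priced sampling sets.** For a price $c:\mathcal G\to[0,\infty]$, choose

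$$U(c)\in\arg\max_{U\subset\mathcal G}\Big\{\mathcal I(U)-\sum_{x\in U}(1+c(x))\Big\}.\tag{4}$$

To *regress* a function $W$ on $U(c)$, draw $n_x$ fresh next states at each $x\in U(c)$. Let $\overline W_x$ be the mean of $W$ over them, and return $\widehat{PW}(z)=\sum_xu_x(z)\overline W_x$.

**Variance estimation.** The routine $\mathrm{Variance}(W,\tau)$ takes $W:\mathcal S\to[0,\tau]$, where $\tau=2^\ell$, and uses an integer confidence parameter $\iota$. Put $X_0=\mathcal G$ and $q_i=\tau^22^{-i}$. For $i=0,\dots,\ell-1$:

1. Set the price to $0$ on $X_i$ and to $\infty$ elsewhere.
2. Regress $W$ and $W^2$ with $2^{16}\iota\tau$ samples per point. Clip $\widehat{PW}$ to $[0,\tau]$.
3. Let $X_{i+1}=\{z\in X_i:\widehat{P(W^2)}(z)-\widehat{PW}(z)^2\le q_i/4\}$.

The routine returns $v(z)=q_{i(z)}$, where $i(z)=\max\{i:z\in X_i\}$.

**Parameters.** Primes refer to the second model. For $0<\epsilon\le H$, let $\eta=\epsilon/(16H)$. Let $T=2^L$ be the smallest power of two with $T\ge H\log(1/\eta)$. Set

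$$\iota=\Big\lceil\log\frac{4LT(|\mathcal G|+|\mathcal G'|)}{\delta}\Big\rceil,\qquad n=\frac{2^{13}L^3\iota T}{\eta^2}.$$

Let $\tau_t$ be the largest power of two dividing $t$.

> **Algorithm 1 (TKQ).** Start with $V_0=0$, $F_0=0$, $\bar v_0=0$ and $Q_0=r$. Whenever $Q_t$ has been computed, set
> $$V_{t+1}(s)=\min\{V_t(s)+1,\ H,\ \sup_aQ_t(s,a)\}.$$
>
> *Value iteration in the first model.* For $t=1,\dots,T-1$:
>
> 1. Set $W_t=V_t-V_{t-\tau_t}$, $v_t=\mathrm{Variance}(W_t,\tau_t)$ and $\bar v_t=\bar v_{t-1}+v_t$.
> 2. For $k=0,\dots,2L-1$, regress $W_t$ on $U(2^{-k}\bar v_t)$ with $n_x=\lceil2^{-k}nv_t(x)\rceil$. Call the result $f_{t,k}$.
> 3. Set $F_t(z)=F_{t-\tau_t}(z)+f_{t,k}(z)$, where $k=\lceil\log_2\bar v_t(z)\rceil$.
> 4. Set $Q_t=\max\{Q_{t-1},\,r+\gamma F_t\}$.
>
> *Improvement in the second model.*
>
> 5. Regress $V_T$ on $U'(0)$ with $\lceil2^8\iota/\eta^2\rceil$ samples per point. Set $\widehat Q=r+\gamma\widehat{PV_T}$.
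> 6. Let $\pi_1$ and $\pi_2$ be $\eta$-greedy for $Q_{T-1}$ and $\widehat Q$, respectively.
> 7. Return $\hat\pi(s)=\pi_2(s)$ if $\widehat Q(s,\pi_2(s))\ge\widehat Q(s,\pi_1(s))+6H\eta$, and $\hat\pi(s)=\pi_1(s)$ otherwise.

Since $Q_t$ is nonnegative and nondecreasing in $t$, we have $0\le V_{t+1}-V_t\le1$. Hence $0\le W_t\le\min\{\tau_t,H\}$. Also $\tau_t\le v_t\le\tau_t^2$, and

$$\sum_{t<T}\tau_t=LT/2,\qquad\sum_{t<T}\tau_t^2\le T^2/2.\tag{5}$$

The index $k$ in step 3 is therefore among those computed in step 2.

## 4 Sample Complexity of TKQ

The first theorem requires only a small *average* bias from the model that pays $H^3$. The model that needs a small *uniform* bias pays only $H^2$.

**Theorem 1.** Let $0<\epsilon\le H$ and $0<\delta<1$. Under Assumption 2, suppose the two models satisfy

$$\bar\xi\le\frac{\eta}{128T},\qquad\|\xi'\|_\infty\le\frac\eta8.$$

Then TKQ returns an $\epsilon$-optimal deterministic stationary policy with probability at least $1-\delta$. For an absolute constant $C$, it always uses at most

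$$C\iota\left(DL^4\log(1/\eta)\frac{H^3}{\epsilon^2}+D'\frac{H^2}{\epsilon^2}\right)\quad\text{samples.}$$

### 4.1 Sample Complexity

**Definition 1.** We consider four settings. In the first two, $\mathcal S=[0,1]^{d_S}$ and $\mathcal A=[0,1]^{d_A}$ with $d_S,d_A\ge1$, $d=d_S+d_A$, and $\mu$ is Lebesgue measure.

- **(M)** $K$ is a Matérn kernel of smoothness $\nu>0$.
- **(SE)** $K=(1+K_{\rm SE})/2$, where $K_{\rm SE}(z,z')=\exp(-\|z-z'\|^2/(2l^2))$.
- **(P)** The Mercer eigenvalues satisfy $\sigma_m=O(m^{-\beta})$ with $\beta>1$.
- **(E)** They satisfy $\sigma_m=O(\exp(-C_em^{\beta_e}))$ with $C_e,\beta_e>0$.

In (P) and (E) we assume uniformly bounded eigenfunctions. This is also assumed in the information gain bounds of Vakili et al. (2021b), on which Yeh et al. rely.

The constant term in (SE) is needed for the model class to be nonempty. Indeed, (2) forces $1=P1\in\mathcal H_K$, whereas the RKHS of $K_{\rm SE}$ on a cube contains no nonzero constant (Steinwart and Christmann, 2008, Corollary 4.44).

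**Theorem 2.** Under Assumptions 1 and 2, for all $\gamma\in(0,1)$ and $0<\epsilon\le H$, an $\epsilon$-optimal policy can be found with probability at least $1-\delta$ from $\tilde O(N_*\log(2/\delta))$ samples, where

$$N_*=\begin{cases}
(H/\epsilon)^{2+d/\nu}+H^3\epsilon^{-2}(H^2/\epsilon)^{2d/(2\nu+d_S)}&\text{in (M)},\\
H^2\epsilon^{-2}&\text{in (SE)},\\
H^3\epsilon^{-2}(H^2/\epsilon)^{2/(\beta-1)}&\text{in (P)},\\
H^3\epsilon^{-2}&\text{in (E)}.
\end{cases}$$

Here $\tilde O$ hides powers of $\log(2H^2/\epsilon)$ and constants depending only on the kernel, its domain and $B$.

TKQ attains the rates in (M), (P) and (E). The rate in (SE) uses a single-batch procedure given in Appendix B.2.

### 4.2 Optimality of the Sample Complexities

**Theorem 3.** In settings (M) and (SE), there are constants $B_0,\epsilon_0>0$ with the following property. Let $B\ge B_0$, $\gamma\ge1/2$ and $0<\epsilon\le\epsilon_0H$. Suppose an adaptive algorithm uses at most $N$ queries and, for every MDP satisfying Assumption 2, returns an $\epsilon$-optimal policy with probability at least $3/4$. Then $N=\Omega(N_*)$, even if the returned stationary policy may be randomized.

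The same holds for some kernel in (P), for each $\beta>1$, and for some kernel in (E).

Some lower bound on $B$ is unavoidable, since no MDP satisfies Assumption 2 when $B<\|1\|_K$.

In (M), the first term of $N_*$ dominates exactly when $H/\epsilon\ge H^{\nu(2\nu+d_S+2d)/(d\,d_S)}$. Both regimes occur in the range covered by the theorems.

## 5 Analysis

This section states the steps of the upper bounds. The lemmas are proved in Appendix C.

**Cost of changing the sampling set.** The sampling sets change with the estimated variances. Pricing a point by its accumulated variance makes the total cost telescope, as in the be-the-leader argument of Kalai and Vempala (2005).

**Lemma 1.** For every price $c$, we have $|U(c)|\le D$, and $\Sigma^2_{U(c)}(z)\le7$ whenever $c(z)\le1$. For finite prices $0=c_0\le c_1\le\cdots$,

$$\sum_{t\ge1}\sum_{x\in U(c_t)}\big(c_t(x)-c_{t-1}(x)\big)\le D/2.$$

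**Error in kernel ridge regression.** Each regression uses fresh samples, so TKQ needs no covering of a class of value functions.

**Lemma 2.** Fix $W:\mathcal S\to[0,b]$, a price $c$, sample sizes $n_x$, and $z\in\mathcal G$ with $c(z)\le1$. Let $\rho_1$ and $\rho_2$ be the maxima of $\operatorname{Var}_x(W)/n_x$ and $b/n_x$ over the points $x\in U(c)$ in the cell of $z$ (zero if there are none). With probability at least $1-2e^{-\iota}$,

$$|\widehat{PW}(z)-PW(z)|\le3\xi(z)b+4\sqrt{\iota\rho_1}+2\iota\rho_2.\tag{6}$$

In particular, suppose $c=0$, $\|\xi\|_\infty\le\zeta/8$ for some $\zeta\in(0,1]$, and $n_x=\lceil2^8\iota/\zeta^2\rceil$. If (6) holds at all grid points, then $|\widehat{PW}-PW|\le\zeta b$ on $\mathcal Z$.

TKQ uses at most $2LT|\mathcal G|+|\mathcal G'|$ regression values. Apply Lemma 2 to each, conditionally on the past. With probability at least $1-\delta$, all of them satisfy (6). Lemmas 3–5 are stated on this event.

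**Lemma 3.** The output $v$ of each call $\mathrm{Variance}(W,\tau)$ satisfies, for $z\in\mathcal G$,

$$\operatorname{Var}_z(W)\le v(z)+14\xi(z)\tau^2,\qquad v(z)\le\tau+8\operatorname{Var}_z(W)+112\xi(z)\tau^2.$$

**Error in value iteration.** The allocation in step 2 gives one error bound that holds at all iterations.

**Lemma 4.** For all $t<T$ and $z\in\mathcal Z$,

$$|F_t(z)-PV_t(z)|\le E(z):=32T\xi(z)+\frac\eta4+\frac{\eta\,\bar v_{T-1}(z)}{128LT}.$$

The function $E$ can be large at individual points, but it is small along trajectories. Fix a policy $\pi$ and a point $z_0$. Draw $s_0\sim P(\cdot|z_0)$, follow $\pi$, and define

$$\langle f\rangle=(1-\gamma)\,\mathbb E\sum_{i\ge0}\gamma^if(s_i,\pi(s_i)).$$

For every bounded $V$ on $\mathcal S$, telescoping gives

$$\langle V-\gamma PV\rangle=(1-\gamma)PV(z_0).\tag{7}$$

**Lemma 5.** If $\bar\xi\le\eta/(128T)$, then $\langle E\rangle\le\eta$ for every $\pi$ and $z_0$.

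**Specific kernels.** For a Matérn kernel, all cells share a single Sobolev norm bound. This makes the average bias smaller than the uniform bias.

**Lemma 6.**

(a) Let $\lambda\in(0,1]$. Suppose $K=K_1+K_2$, where both kernels are positive semidefinite, $K_1$ has rank at most $m$ with $m\ge1$, and $K_2(z,z)\le\lambda^2/4$. Then there is a local model with $\xi\equiv B\lambda$, $D\le2m\log(1+4/\lambda^2)$ and $\log|\mathcal G|=O(\log(2/\lambda))$.

(b) In (M), whenever $1/w$ is a positive integer, there is a local model with

$$D=O(w^{-d}\log(2/w)),\quad\|\xi\|_\infty=O(w^\nu),\quad\bar\xi=O(w^{\nu+d_S/2}),\quad\log|\mathcal G|=O(\log(2/w)).$$

For the SE kernel, analyticity rules out the traps that make $H^3$ necessary in finite MDPs.

**Lemma 7.** In (SE), there is a constant $R=R(K,B)$ such that $\operatorname{sp}(V^*)\le R$ for every reward, every $\gamma$, and every $P$ satisfying Assumption 2.

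## 6 Conclusion

We determined the minimax sample complexity of discounted MDPs with Matérn and SE transition models, jointly in accuracy and horizon and up to logarithmic factors. Both rates are smaller than the worst case over the corresponding eigendecay class. The exact logarithmic factors, the sharp dependence on $B$, and computationally efficient versions of the procedures remain open.

## Appendix A. Matérn and SE Spaces

In the appendices, $C$ denotes a constant independent of $\gamma$, $\epsilon$, $\delta$ and $w$.

**Matérn.** Put $\alpha=\nu+d/2$. In (M), $\mathcal H_K$ is the Sobolev space $W^{\alpha,2}(\mathcal Z)$ with an equivalent norm (Wendland, 2005, Chapter 10). It embeds in a Hölder space.

For integer $\alpha$, the top seminorm is $|f|_{\alpha,\Delta}^2=\sum_{|j|=\alpha}\|\partial^jf\|^2_{L^2(\Delta)}$. Otherwise it is

$$|f|_{\alpha,\Delta}^2=\sum_{|j|=\lfloor\alpha\rfloor}\iint_{\Delta^2}\frac{|\partial^jf(x)-\partial^jf(y)|^2}{\|x-y\|^{d+2(\alpha-\lfloor\alpha\rfloor)}}\,dx\,dy.$$

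In both cases, disjoint cubes $\Delta\subset\mathcal Z$ satisfy

$$\sum_\Delta|f|^2_{\alpha,\Delta}\le|f|^2_{\alpha,\mathcal Z}\le C\|f\|_K^2.\tag{8}$$

Let $\Delta$ have side $w$, and let $f_\Delta$ be $f|_\Delta$ rescaled to the unit cube. Then $|f_\Delta|_{\alpha,\mathcal Z}=w^\nu|f|_{\alpha,\Delta}$. The Bramble–Hilbert lemma (Dupont and Scott, 1980, Theorems 3.2 and 6.1) gives a polynomial $q$ of degree less than $\alpha$ with

$$\|f_\Delta-q\|_K\le C|f_\Delta|_{\alpha,\mathcal Z}=Cw^\nu|f|_{\alpha,\Delta}.\tag{9}$$

**SE.** In (SE), every element of $\mathcal H_K$ is real analytic (Steinwart and Christmann, 2008, Section 4.4). Moreover,

$$K_{\rm SE}(z,z')=e^{-(\|z\|^2+\|z'\|^2)/(2l^2)}\sum_{j\ge0}\frac{(z^\top z'/l^2)^j}{j!}.$$

Truncating at degree $O(\log(2/\lambda))$ gives the decomposition in Lemma 6(a) with $m=O(\log^d(2/\lambda))$.

Each $f\in\mathcal H_K$ then splits as $f_1+f_2$, with $\|f_1\|_{K_1}\le\|f\|_K$ and $\|f_2\|_\infty\le\lambda\|f\|_K/2$. Covering the $m$-dimensional ball that contains $f_1$ gives the following fact. For fixed $\rho$, the ball of radius $\rho$ in $\mathcal H_K$ has a uniform $\eta$-net of log-cardinality $O(\log^{d+1}(2/\eta))$, consisting of continuous functions bounded by $\rho$.

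## Appendix B. Proof of Theorems

### B.1 Proof of Theorem 1

**Number of samples.** By Lemma 1 and (5), variance estimation uses at most $2^{15}\iota L^2TD$ samples. For each $k$, apply Lemma 1 with $c_t=2^{-k}\bar v_t$ to get

$$\sum_{t<T}\sum_{x\in U(c_t)}\lceil2^{-k}nv_t(x)\rceil\le TD+nD/2.$$

There are $2L$ values of $k$. Step 5 uses at most $D'\lceil2^8\iota/\eta^2\rceil$ samples. Since $T\le2H\log(1/\eta)$, the stated count follows.

For correctness, work on the event of Section 5.

**Lower bound on $V_T$.** Fix a policy $\pi$, and let $\Psi\le H$ be its value under the reward $r-E$. We show by induction that $V_t\ge\Psi-\gamma^tH$. This holds at $t=0$.

Each of the three terms defining $V_{t+1}$ is at least $\Psi-\gamma^{t+1}H$. For $V_t+1$, use $(\gamma^t-\gamma^{t+1})H\le1$. For $H$, use $\Psi\le H$. For the last term, Lemma 4 gives

$$Q_t(s,\pi(s))\ge(r-E+\gamma PV_t)(s,\pi(s))\ge\Psi(s)-\gamma^{t+1}H.$$

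Now $P\Psi(z_0)=PV^\pi(z_0)-H\langle E\rangle$ and $\gamma^T\le\eta$. By Lemma 5,

$$PV_T\ge PV^\pi-2H\eta\qquad\text{for every }\pi.\tag{10}$$

**Upper bound on $V_T$.** Lemma 4 and $V_t\le V_T$ give $Q_{T-1}\le r+\gamma PV_T+E$. Therefore

$$V_T(s)\le(r+\gamma PV_T+E)(s,\pi_1(s))+\eta.$$

Average along $\pi_1$, using (7), Lemma 5 and $H\langle r\rangle=PV^{\pi_1}(z_0)$. This gives

$$PV_T\le PV^{\pi_1}+2H\eta.\tag{11}$$

**The improvement step.** Lemma 2 gives $|\widehat{PV_T}-PV_T|\le H\eta$. Together with (10) and (11), this yields

$$|\widehat Q-Q^{\pi_1}|\le3H\eta,\qquad Q^\pi\le\widehat Q+3H\eta\quad\text{for every }\pi.$$

The threshold in step 7 thus ensures $Q^{\pi_1}(s,\hat\pi(s))\ge V^{\pi_1}(s)$ at every state. Iterating the monotone Bellman operator of $\hat\pi$ gives $V^{\hat\pi}\ge V^{\pi_1}$. Finally, $\hat\pi$ is $7H\eta$-greedy for $\widehat Q$, so

$$V^{\hat\pi}(s)\ge Q^{\pi_1}(s,\hat\pi(s))\ge\sup_a\widehat Q(s,a)-10H\eta\ge V^*(s)-13H\eta\ge V^*(s)-\epsilon.\qquad\blacksquare$$

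### B.2 Proof of Theorem 2

**Setting (M).** Use Lemma 6(b) for both models, with

$$1/w=\lceil C(T/\eta)^{2/(2\nu+d_S)}\rceil,\qquad1/w'=\lceil C\eta^{-1/\nu}\rceil.$$

For large enough $C$, both conditions of Theorem 1 hold. The dimensions are $D=\tilde O((H^2/\epsilon)^{2d/(2\nu+d_S)})$ and $D'=\tilde O((H/\epsilon)^{d/\nu})$, which gives the claim.

**Settings (P) and (E).** Use Lemma 6(a) for both models, with $\lambda=\eta/(128TB)$. Let $K_1$ consist of the first $m$ Mercer terms, so that $K_2(z,z)\le C\sum_{j>m}\sigma_j$. It suffices to take $m=O(\lambda^{-2/(\beta-1)})$ in (P), and $m=O(\log^{1/\beta_e}(2/\lambda))$ in (E). Apply Theorem 1.

**Setting (SE).** We minimize the span of the Bellman residual over a finite net. Covering the value class in this way follows Yang et al. (2020).

Let $R$ be as in Lemma 7, and let $\mathcal F$ be the $\eta$-net of the ball of radius $BR$ from Appendix A. For a function $f$ on $\mathcal Z$, put $V_f=\sup_a(r+\gamma f)$. For $f\in\mathcal F$, the function $W_f=V_f+BR$ takes values in $[0,b]$, where $b=2BR+1$.

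Use Lemma 6(a) with $\lambda=\eta/(8Bb)$. Apply Lemma 2 with $\zeta=\eta/b$ and $\iota=\lceil\log(2|\mathcal G||\mathcal F|/\delta)\rceil$, regressing all the $W_f$ on the same batch. The batch has $\tilde O(\eta^{-2}\log(2/\delta))$ samples. With probability at least $1-\delta$,

$$\|\widehat{PW_f}-PW_f\|_\infty\le\eta\qquad\text{for all }f\in\mathcal F.$$

Choose $\hat f\in\mathcal F$ minimizing $\operatorname{sp}(\widehat{PW_f}-f)$. Return a policy $\hat\pi$ that is $\eta$-greedy for $r+\gamma\hat f$.

To analyze this choice, let $f^*=P(V^*-\inf V^*)$. Then $\|f^*\|_K\le BR$, and $PV_{f^*}-f^*$ is constant by the Bellman equation. A net point $f$ within $\eta$ of $f^*$ therefore has $\operatorname{sp}(PV_f-f)\le4\eta$. Estimated and true spans differ by at most $2\eta$. Hence $V=V_{\hat f}$ satisfies $\varrho\le PV-\hat f\le\varrho+8\eta$ for some real $\varrho$.

It follows that $r+\gamma PV-V\le\gamma\varrho+8\eta$ at every action, and $r+\gamma PV-V\ge\gamma\varrho-\eta$ at the action of $\hat\pi$. Summing along trajectories gives

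$$V^*\le V+H(\gamma\varrho+8\eta),\qquad V^{\hat\pi}\ge V+H(\gamma\varrho-\eta).$$

The loss is at most $9H\eta\le\epsilon$. $\blacksquare$

### B.3 Proof of Theorem 3

All hard instances have the same form. There are disjoint sets $S_0,S_1\subset\mathcal S$ of fixed positive measure, and $r(s,a)=\mathbf 1\{s\in S_1\}$. From $z$, the next state is uniform on $S_1$ with probability $g(z)$, and uniform on $S_0$ otherwise.

Assumption 2 then holds with $B=C(\|1\|_K+\|g\|_K)$. A query is equivalent to a Bernoulli$(g(z))$ observation. We use $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ and the following lemma.

**Lemma 8.** Let $\phi_{ij}$, for $i\le M$ and $j\le m$ with $m\ge4$, vanish outside pairwise disjoint sets $Z_{ij}$. Suppose $\mathrm{kl}(g_0,g_0+\phi_{ij})\le\varkappa$ pointwise. An algorithm makes at most $N$ queries and outputs numbers $Y_{ij}\ge0$ with $\sum_jY_{ij}\le1$ for each $i$. Each of the following conditions implies $N\ge2^{-11}Mm/\varkappa$.

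(a) For every $(i,j)$, we have $\mathbb EY_{ij}\ge3/8$ under $g=g_0+\phi_{ij}$.

(b) For every $\omega\in\{1,\dots,m\}^M$, we have $\mathbb E\frac1M\sum_iY_{i\omega_i}\ge3/8$ under $g=g_0+\sum_i\phi_{i\omega_i}$.

**Setting (M): construction.** Let $S_0$, $S_2$ and $S_1$ be the slabs in which the first state coordinate lies in $[0,\frac15]$, $[\frac25,\frac35]$ and $[\frac45,1]$, respectively. Using fixed smooth cutoffs, choose $g_0:\mathcal Z\to[0,1]$ equal to $0$, $\frac12$ and $\gamma$ over these slabs, with $\|g_0\|_K\le C$. Every policy has value zero on $S_0$.

Fix a smooth $\varphi:\mathbb R\to[0,1]$ supported in $(0,1)$ with $\varphi(1/2)=1$. For a cube $I$, let $\varphi_I$ be its tensor power rescaled to $I$.

For $w=1/(5k)$ with $k$ a positive integer, partition one slab into $M=w^{-d_S}/5$ cubes $I_i$. Partition $\mathcal A$ into $m=w^{-d_A}\ge5$ cubes $J_j$. Put

$$\phi_{ij}(s,a)=h\,\varphi_{I_i}(s)\varphi_{J_j}(a).$$

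A sum of $M'$ distinct bumps has $W^{j,2}(\mathbb R^d)$ norm at most $Chw^{-j}(M'w^d)^{1/2}$ for $j=0$ and $j=\lceil\alpha\rceil$. Interpolating by Hölder's inequality in the Fourier domain, its $K$-norm is at most

$$Ch\sqrt{M'}\,w^{-\nu}.\tag{12}$$

**Setting (M): first term.** Partition $S_2$. Take $h=8\epsilon/H$, which is at most $1/4$ for small $\epsilon_0$, and $k=\lfloor h^{-1/\nu}\rfloor$. Let $g=g_0+\phi_{ij}$. Its norm is bounded by (12), and $\varkappa=6h^2$ is valid.

Let $s_i$ be the center of $I_i$. Put $Y_{ij}=\pi(J_j|s_i)$, where $\pi$ is the returned policy. The value on $S_1$ is $1/(1-\gamma^2)$ under every policy, so

$$V^*(s_i)-V^\pi(s_i)\ge\frac{\gamma h}{1-\gamma^2}(1-Y_{ij})\ge2\epsilon(1-Y_{ij}).$$

Success forces $Y_{ij}\ge1/2$, so $\mathbb EY_{ij}\ge3/8$. Lemma 8(a) gives

$$N=\Omega(w^{-d}h^{-2})=\Omega\big((H/\epsilon)^{2+d/\nu}\big).$$

**Setting (M): second term.** Partition $S_1$, and put $\bar\varphi=(\int\varphi)^{d_S}$. Take

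$$h=\frac{16\epsilon}{\bar\varphi H^2},\qquad k=\lfloor h^{-2/(2\nu+d_S)}\rfloor,\qquad g=g_0+\sum_i\phi_{i\omega_i}.$$

For small $\epsilon_0$ we have $h\le1/(2H)$. The norm of $g$ is bounded by (12). Over $S_1$ we have $\frac12\le g\le1-\frac1{2H}$, so $\varkappa=4Hh^2$ is valid. Define

$$Y_{ij}=\frac{\int\varphi_{I_i}(s)\pi(J_j|s)\,ds}{\int\varphi_{I_i}(s)\,ds},\qquad\bar Y=\frac1M\sum_iY_{i\omega_i}.$$

Let $\bar g$ be the mean of $g$ when $s$ is uniform on $S_1$ and $a\sim\pi(\cdot|s)$. The mean of $V^\pi$ on $S_1$ is $1/(1-\gamma\bar g)$.

We have $\gamma\le\bar g\le\gamma+h\bar\varphi\bar Y$. Playing the center of $J_{\omega_i}$ on each $I_i$ achieves $\bar g=\gamma+h\bar\varphi$. The derivative of $x\mapsto1/(1-\gamma x)$ on $[\gamma,1]$ is at least $H^2/8$. The mean loss on $S_1$ is therefore at least $2\epsilon(1-\bar Y)$, and success forces $\bar Y\ge1/2$. Lemma 8(b) gives

$$N=\Omega\Big(\frac{Mm}{Hh^2}\Big)=\Omega\Big(\frac{H^3}{\epsilon^2}\Big(\frac{H^2}\epsilon\Big)^{2d/(2\nu+d_S)}\Big).$$

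The larger of the two lower bounds is $\Omega(N_*)$.

**Settings (P) and (E).** Let $\mathcal S=S_0\cup S_1$ be two disjoint closed unit intervals, with $\mu$ uniform, and let $\mathcal A=[0,1]$. Let $K$ vanish between different intervals and equal $K_A(a,a')$ within each. Repeat the preceding argument with $g_0=\gamma\mathbf 1_{S_1}$, $M=1$, $\varphi_{I_1}=\mathbf 1_{S_1}$ and $\bar\varphi=1$. It gives $N=\Omega(mH^3/\epsilon^2)$ whenever the bumps have bounded norm.

For (P), take $K_A(a,a')$ proportional to $\sum_{j\in\mathbb Z}(1+j^2)^{-\beta/2}\cos(2\pi j(a-a'))$. This kernel is Hölder continuous, with bounded eigenfunctions and the required eigendecay. Its norm is the periodic Sobolev norm of order $\beta/2$. As in (12), a bump has norm at most $Chw^{-(\beta-1)/2}$. Take $k=\lfloor h^{-2/(\beta-1)}\rfloor$.

For (E), take $k=1$ and the finite-rank kernel $K_A(a,a')=\frac12\big(1+\sum_{j\le5}\varphi_{J_j}(a)\varphi_{J_j}(a')\big)$.

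**Setting (SE).** Let $S_0$ and $S_1$ be the two halves of $\mathcal S$ along its first coordinate. Let $f=K_{\rm SE}(\cdot,z_c)$, where $z_c$ is the center of $\mathcal Z$, and put $\vartheta=\min_s\operatorname{sp}(f(s,\cdot))>0$. Consider

$$g_\pm=\tfrac12\pm hf,\qquad h=\frac{24\epsilon}{\vartheta H},$$

where $h\le1/4$ for small $\epsilon_0$. Both functions have bounded norm, and both transition densities are at least $1/2$.

In either MDP, let $\bar V_i$ be the mean of $V^*$ on $S_i$. Then $PV^*=\bar V_0+g_\pm(\bar V_1-\bar V_0)$ is invariant under the reflection exchanging the two halves. The Bellman equation therefore gives $\bar V_1-\bar V_0=1$. Hence

$$V^*(s)-(r+\gamma PV^*)(s,a)=\gamma\big(\sup_{a'}g_\pm(s,a')-g_\pm(s,a)\big).$$

At each $(s,a)$, these gaps for the two MDPs sum to at least $\gamma h\vartheta$.

The loss of a policy is the expected discounted sum of its gaps. From time $1$ on, the state density is at least $1/2$. Thus the losses of any stationary policy in the two MDPs sum to at least $\gamma^2Hh\vartheta/2\ge3\epsilon$, and no policy is $\epsilon$-optimal in both.

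A successful algorithm consequently has output laws at total variation distance at least $1/2$. Each query contributes at most $22h^2$ to their divergence. Pinsker's inequality gives $N=\Omega(h^{-2})=\Omega(H^2/\epsilon^2)$. $\blacksquare$

## Appendix C. Proof of Lemmas

### C.1 Proof of Lemma 1 [Priced sampling sets]

Let $\mathrm{opt}(c)$ be the maximum in (4). The empty set and the definition of $D$ give $0\le\mathrm{opt}(c)\le D/2$. Thus $U=U(c)$ satisfies $|U|\le\mathcal I(U)$, and so $|U|\le2\mathcal I(U)-|U|\le D$.

If $z\in U$, taking $u$ to be the unit vector at $z$ in (1) gives $\Sigma_U^2(z)\le1$. If $z\notin U$ and $c(z)\le1$, optimality gives $\log(1+\Sigma_U^2(z))\le2$. Hence $\Sigma_U^2(z)\le7$.

Finally, evaluate the objective for $c_{t-1}$ at the set $U(c_t)$:

$$\mathrm{opt}(c_{t-1})\ge\mathrm{opt}(c_t)+\sum_{x\in U(c_t)}(c_t(x)-c_{t-1}(x)).$$

Summing over $t$ proves the last claim. $\blacksquare$

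### C.2 Proof of Lemma 2 [Regression error]

Since $\kappa$ is block diagonal, $u(z)$ is supported in the cell of $z$. By (1), (3) and Lemma 1,

$$\|u(z)\|_2^2\le7,\qquad\Big|PW(z)-\sum_xu_x(z)PW(x)\Big|\le\sqrt7\,\xi(z)b.$$

The remaining error is a sum of independent centered variables. Each is bounded by $3\rho_2$, and their total variance is at most $7\rho_1$. Bernstein's inequality bounds the sum in absolute value by $\sqrt{14\iota\rho_1}+2\iota\rho_2$, with probability at least $1-2e^{-\iota}$. This proves (6).

For the last claim, add the rounding error $\xi b$. The total is at most $\zeta b(\frac12+\frac14+\frac1{128})\le\zeta b$. $\blacksquare$

### C.3 Proof of Lemma 3 [Variance estimation]

We show by induction that $\operatorname{Var}_z(W)\le q_i+14\xi(z)\tau^2$ on $X_i$. This is clear for $i=0$.

Fix $i<\ell$ and $z\in X_i$. Write $\xi=\xi(z)$, $q=q_i+14\xi\tau^2\ge\tau$ and $m=2^{16}\iota\tau$. All sampling points lie in $X_i$, so those in the cell of $z$ have variance at most $q$. By (6), the error in estimating $PW(z)$ is at most

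$$e=3\xi\tau+4\sqrt{\iota q/m}+2\iota\tau/m.$$

Squaring is $2\tau$-Lipschitz on $[0,\tau]$, so $\operatorname{Var}_x(W^2)\le4\tau^2\operatorname{Var}_x(W)$. The error in estimating $P(W^2)(z)$ is therefore at most $2\tau e$. The estimated variance has error at most

$$4\tau e\le12\xi\tau^2+q/8\le q_i/8+14\xi\tau^2.$$

If $z\in X_{i+1}$, its variance is at most $3q_i/8+14\xi\tau^2$, which completes the induction. Otherwise,

$$v(z)=q_i\le8\operatorname{Var}_z(W)+112\xi\tau^2.$$

Points of $X_\ell$ have $v(z)=\tau$. Both claims follow. $\blacksquare$

### C.4 Proof of Lemma 4 [A common error bound]

Fix $t$ and $z\in\mathcal G$, and let $k$ be as in step 3. Then $2^{-k}\bar v_t(z)\le1$ and $2^k\le2\bar v_{T-1}(z)$. Write $\tau=\tau_t$, $\xi=\xi(z)$ and $y=2\iota\bar v_{T-1}(z)/n$.

By Lemma 3 and $v_t\ge\tau$, grid points $x$ in the cell of $z$ satisfy $\operatorname{Var}_x(W_t)\le v_t(x)(1+14\xi\tau)$. The choice of $n_x$ then gives $\iota\rho_1\le y(1+14\xi\tau)$ and $\iota\rho_2\le y$.

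Put $\theta=\eta/(8L)\le1$. By (6) and the arithmetic–geometric mean inequality,

$$|f_{t,k}(z)-PW_t(z)|\le3\xi\tau+4\sqrt{y(1+14\xi\tau)}+2y\le31\xi\tau+2\theta+4y/\theta.$$

The chain $t,\ t-\tau_t,\dots,0$ has at most $L$ links, whose lengths sum to $t$. The increments along it sum to $V_t$, and their estimates sum to $F_t$. Rounding adds at most $\xi\|V_t\|_\infty\le\xi T$. The total error is at most $32T\xi+2L\theta+4Ly/\theta$, which equals $E$. $\blacksquare$

### C.5 Proof of Lemma 5 [Error along trajectories]

**A one-sided Bellman inequality.** Define

$$\Phi_t(s,a)=1+E(s,a)+V_t(s)-\gamma PV_t(s,a).$$

We claim that $\Phi_t\ge0$ for all $t\le T$. This is clear at $t=0$. For the inductive step there are three cases.

- If $V_{t+1}(s)=V_t(s)+1$, then $\Phi_{t+1}(s,a)\ge\Phi_t(s,a)$, because $P(V_{t+1}-V_t)\le1$.
- If $V_{t+1}(s)=H$, then $V_{t+1}(s)\ge\gamma PV_{t+1}(s,a)$.
- Otherwise $V_{t+1}(s)\ge Q_t(s,a)$, and Lemma 4 gives $Q_t\ge\gamma PV_t-E\ge\gamma PV_{t+1}-1-E$.

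This proves the claim. By (7), we also have $\langle\Phi_t\rangle\le2+\langle E\rangle$.

**Variance of an increment.** Write $W=W_t$ and $\tau=\tau_t$. Then $W-\gamma PW=\Phi_t-\Phi_{t-\tau}\le\Phi_t$ and $0\le W+\gamma PW\le2\tau$. Hence

$$\gamma\operatorname{Var}(W)\le\gamma P(W^2)-(\gamma PW)^2\le\big(\gamma P(W^2)-W^2\big)+2\tau\Phi_t.$$

The bracket has nonpositive average by (7). Also $(1-\gamma)\operatorname{Var}(W)\le\tau$, since $0\le W\le\min\{\tau,H\}$. Therefore

$$\langle\operatorname{Var}(W_t)\rangle\le\tau_t(5+2\langle E\rangle).$$

**Solving for $\langle E\rangle$.** Applying (3) to $W$ and $W^2$ gives $|\operatorname{Var}_z(W)-\operatorname{Var}_{[z]}(W)|\le3\xi(z)\tau^2$. By Lemma 3, on all of $\mathcal Z$,

$$v_t\le\tau_t+8\operatorname{Var}(W_t)+136\xi\tau_t^2.$$

Given the past, each state $s_i$ has law $P(\cdot|z)$ for some $z$. Thus $\langle\xi\rangle\le\bar\xi$. Since $136T\bar\xi\le1$, we obtain $\langle v_t\rangle\le\tau_t(42+16\langle E\rangle)$.

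Sum over $t$ using (5) and substitute into the definition of $E$:

$$\langle E\rangle\le\frac\eta4+\frac\eta4+\frac\eta{256}\big(42+16\langle E\rangle\big).$$

Since $E$ is bounded and $\eta\le1$, rearranging gives $\langle E\rangle\le\eta$. $\blacksquare$

### C.6 Proof of Lemma 6 [Local models]

Suppose $\kappa=\kappa_1+\kappa_2$, with both parts positive semidefinite. Suppose $\kappa_1$ has rank at most $m$ and diagonal at most $\Lambda$, and $\kappa_2$ has diagonal at most $1/4$. Concavity of $\log\det$ gives

$$\mathcal I(U)\le m\log\Big(1+\frac{\Lambda|U|}m\Big)+\frac{|U|}4\le m\log(1+4\Lambda)+\frac{|U|}2.$$

The second step uses $1+\Lambda x\le(1+4\Lambda)(1+x/4)$ for $x\ge0$. Thus

$$D\le\max\{1,\,2m\log(1+4\Lambda)\}.\tag{13}$$

**(a)** Use a single cell, the grid of Assumption 1, and $\kappa=K/\lambda^2$. The bias follows from (2), and the dimension from (13).

**(b)** Partition $\mathcal Z$ into $w^{-d}$ cubes of side $w$. By the Hölder embedding, there is a grid of size polynomial in $2/w$, with rounding inside each cube, such that $|f(z)-f([z])|\le Cw^\alpha\|f\|_K$.

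Let $\psi$ be the vector of monomials of degree less than $\alpha$. For $z,z'$ in the same cube, with rescaled coordinates $x,x'\in[0,1]^d$, set

$$\kappa(z,z')=w^{-2\alpha}\psi(x)^\top\psi(x')+\tfrac14K(x,x').$$

Then (13) gives $D=O(w^{-d}\log(2/w))$.

For $f\in\mathcal H_K$, take the polynomial $q$ from (9). It satisfies $\|q\|_\infty\le C\|f\|_K$, so its coefficient vector has norm at most $C\|f\|_K$. Assign $q$ to the first part of $\kappa$ and $f_\Delta-q$ to the second. This gives

$$\|f|_{\Delta\cap\mathcal G}\|_\kappa\le C\big(w^\alpha\|f\|_K+w^\nu|f|_{\alpha,\Delta}\big).$$

Put $b_\Delta^2=\int|p(s'|\cdot)|^2_{\alpha,\Delta}\,\mu(ds')$. The triangle and Cauchy–Schwarz inequalities give $|PV|_{\alpha,\Delta}\le b_\Delta\|V\|_\infty$. So $\xi_\Delta=C(Bw^\alpha+w^\nu b_\Delta)$ is a bias.

By (8), $\sum_\Delta b_\Delta^2\le CB^2$. Since $2\alpha-d=2\nu$,

$$\|\xi\|_\infty^2\le\sum_\Delta\xi_\Delta^2\le CB^2w^{2\nu}.$$

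Finally, Jensen's inequality and $p\le B$ give

$$\bar\xi^{\,2}\le B\int\max_a\xi(s,a)^2\,ds\le Bw^{d_S}\sum_\Delta\xi_\Delta^2\le CB^3w^{2\nu+d_S}.\qquad\blacksquare$$

### C.7 Proof of Lemma 7 [Span of the optimal value]

We first show that there is $\theta_0>0$ such that every $f$ with $\|f\|_K\le B$ and $\|f\|_\infty\ge1/2$ satisfies

$$\operatorname{vol}\{|f|\le\theta_0\}<\frac1{2B}.\tag{14}$$

Otherwise there are such functions $f_k$ with $\operatorname{vol}\{|f_k|\le1/k\}\ge1/(2B)$. The RKHS ball is weakly compact and equicontinuous. Hence a subsequence converges uniformly to some $f\in\mathcal H_K$ with $\|f\|_\infty\ge1/2$. For every $t>0$ we have $\operatorname{vol}\{|f|\le t\}\ge1/(2B)$, so $f$ vanishes on a set of positive volume. This is impossible for a nonzero analytic function on a cube.

Now suppose $\rho=\operatorname{sp}(V^*)\ge2$. Put $W=(V^*-\inf V^*)/\rho$ and $f=PW$, so that $\|f\|_K\le B$. Since $|r-(1-\gamma)PV^*|\le1$, the Bellman equation gives

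$$\big|W(s)-\sup_af(s,a)\big|\le1/\rho\qquad\text{for all }s.$$

As $\sup W=1$, we have $\|f\|_\infty\ge1/2$. As $\inf W=0$, some $z$ has $PW(z)\le2/\rho$.

By Markov's inequality, the set $X=\{W\le4/\rho\}$ has $P(X|z)\ge1/2$. Hence $\mu(X)\ge1/(2B)$. On $X\times\mathcal A$ we have $0\le f\le5/\rho$, so (14) forces $5/\rho>\theta_0$. The lemma holds with $R=\max\{2,5/\theta_0\}$. $\blacksquare$

### C.8 Proof of Lemma 8 [Testing]

**(a)** Let $N_{ij}$ count the queries in $Z_{ij}$. Write $\mathbb E_0$ and $\mathbb E_{ij}$ for expectation under $g_0$ and $g_0+\phi_{ij}$. The chain rule for divergence and Pinsker's inequality give

$$\mathbb E_{ij}Y_{ij}\le\mathbb E_0Y_{ij}+\sqrt{\varkappa\,\mathbb E_0N_{ij}/2}.\tag{15}$$

Averaging over $(i,j)$ yields $\frac38\le\frac14+\sqrt{\varkappa N/(2Mm)}$, which proves the claim.

**(b)** Let $N_i=\sum_jN_{ij}$ and $n_0=16N/M$. Fix $i$ and all coordinates of $\omega$ other than $\omega_i$. Modify the algorithm so that it stops and outputs zeros just before $N_i$ would exceed $n_0$. The modified output is $Y_{ij}\mathbf 1\{N_i\le n_0\}$.

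Apply (15) to the modified algorithm, with reference function $g_0+\sum_{i'\ne i}\phi_{i'\omega_{i'}}$. Averaging over $\omega_i$ gives

$$\frac1m\sum_{\omega_i}\mathbb E_\omega\big[Y_{i\omega_i}\mathbf 1\{N_i\le n_0\}\big]\le\frac1m+\sqrt{\frac{\varkappa n_0}{2m}}.$$

In every run of the original algorithm, at most $M/16$ indices have $N_i>n_0$. Averaging over $i$ and the other coordinates of $\omega$ therefore gives

$$\frac38\le\frac1{16}+\frac14+\sqrt{\frac{8\varkappa N}{Mm}}.$$

Hence $N\ge2^{-11}Mm/\varkappa$. $\blacksquare$
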